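# Linear Convergence and the Sharp Cost of a Default Policy in Regularized Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized policy optimization maximizes reward while penalizing deviation from a default policy. For softmax policies, Moskovitz et al. (2022) bound the number of gradient updates needed to visit an $\epsilon$-optimal policy by a quantity of order $|\mathcal S|^2|\mathcal A|^2D^2(1-\gamma)^{-6}\epsilon^{-2}$. Here $D$ is the distribution mismatch coefficient, and the default must give each optimal action probability above $1/(2|\mathcal A|)$. We keep their objective and their unpreconditioned update, and let the step size and the regularization weight vary over time. The last iterate is then $\epsilon$-optimal after
$$\tilde O\Big(\frac{|\mathcal S|\,D}{p\,(1-\gamma)}\log\frac1\epsilon\Big)$$
updates, where $p>0$ is the smallest probability that the default gives to an optimal action. We also prove that the factor $1/p$ is necessary for every schedule that moves the logits by a bounded amount per update. In multitask learning, these results lead to a square-root rule for the default and show that the total variation barycenter can be exponentially slower than the uniform default.

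## 1 INTRODUCTION

A default policy lets an agent carry useful behavior from earlier tasks into a new one (Teh et al., 2017; Galashov et al., 2019). It also affects optimization. Softmax policy gradient can take exponential time, because an action that looks poor early in training may become too unlikely to recover (G. Li et al., 2023). A forward Kullback–Leibler (KL) penalty pushes such an action back up.

Agarwal et al. (2021) turned this effect into a polynomial guarantee for the uniform default. Moskovitz et al. (2022) extended the guarantee to defaults within a given total variation (TV) distance of an optimal policy. Both analyses wait for the gradient to become small. As a result, they give a rate of $\epsilon^{-2}$, they apply only to the best iterate, and they depend weakly on the default. From a generic initialization, a perfect default improves the bound over the uniform one by less than a factor of four. This leaves two questions.

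***Q1:*** *How fast can regularized softmax policy gradient converge, and how does the best possible speed depend on the default?*

***Q2:*** *Given that dependence, which default should be learned from a family of tasks?*

We study both questions for tabular policies with exact gradients, and make the following contributions.

- We give a rule for the step size and the regularization weight under which the last iterate converges linearly. The rate is explicit and polynomial in the problem parameters (Theorem 4.1).
- We show that its $1/p$ dependence on the default is optimal up to logarithmic factors among all bounded schedules, including those chosen with full knowledge of the task (Theorem 4.2).
- We derive a default for multitask learning whose cost reflects only the states on which tasks disagree (Lemma 5.1), and we separate it exponentially from the TV barycenter (Corollary 6.1).

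## 2 REGULARIZED POLICY OPTIMIZATION

**Reinforcement learning.** A task is a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma,\rho)$ with rewards in $[0,1]$ and $|\mathcal A|\ge2$. Write $S=|\mathcal S|$ and $H=1/(1-\gamma)$. Training uses a restart distribution $\mu$ with $\mu_{\min}=\min_s\mu(s)>0$. A policy $\pi$ has state transition matrix $P_\pi$, value $V^\pi$, action value $Q^\pi$ and advantage $A^\pi$. Its visitation distribution from a start distribution $\nu$ is $d^\pi_\nu=(1-\gamma)\nu^\top(I-\gamma P_\pi)^{-1}$. We put $w^\pi=Hd^\pi_\mu$, so that $\mu(s)\le w^\pi(s)\le H$.

Fix a deterministic policy $\pi^\star$ that is optimal at every state, with actions $a^\star(s)$ and values $V^\star,Q^\star$. The mismatch coefficient of $\nu$ is
$$D_\nu=\|d^{\pi^\star}_\nu/\mu\|_\infty\in[1,1/\mu_{\min}].$$
We exclude the trivial case in which every policy is optimal. The performance difference lemma (Kakade and Langford, 2002) states that
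$$V^{\pi'}-V^\pi=(I-\gamma P_{\pi'})^{-1}y,\qquad y(s)=\sum_a\pi'(a|s)A^\pi(s,a).\tag{2.1}$$

**Objective and updates.** Policies have the tabular softmax form $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$. For a default $\pi_0$, the objective is
$$\mathcal J_\lambda(\theta)=V^{\pi_\theta}(\mu)-\frac\lambda S\sum_s\mathrm{KL}\big(\pi_0(\cdot|s),\pi_\theta(\cdot|s)\big).$$
A *schedule* is a sequence of scalars $\eta_t,\lambda_t\ge0$, and it generates the iterates $\theta^{(t+1)}=\theta^{(t)}+\eta_t\nabla\mathcal J_{\lambda_t}(\theta^{(t)})$. A superscript $(t)$ marks quantities at the $t$-th iterate. By the policy gradient theorem,
$$\theta^{(t+1)}_{s,a}=\theta^{(t)}_{s,a}+\eta_tg_t(s,a)+\frac{\eta_t\lambda_t}{S}\big(\pi_0(a|s)-\pi^{(t)}(a|s)\big),\tag{2.2}$$
where $g_t(s,a)=w^{(t)}(s)\pi^{(t)}(a|s)A^{(t)}(s,a)$ is the gradient of the value. The update preserves $\sum_a\theta_{s,a}$ at each state.

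We call a schedule *bounded* if $\eta_t\|g_t\|_\infty\le1$ and $\eta_t\lambda_t/S\le1$ for all $t$. This class contains the constant step $1/(8H^3+2\lambda/S)$ given by smoothness, normalized gradient ascent with step length at most one, and the schedule proposed below.

## 3 RELATED WORK

**Single-task learning.** The closest results are those of Agarwal et al. (2021) and Moskovitz et al. (2022), recalled in Section 4.1. Yuan et al. (2022) improve the bound for the uniform default by a factor of $1-\gamma$ and keep the $\epsilon^{-2}$ rate.

Without regularization, Mei et al. (2020) prove an $O(1/t)$ rate. Mei et al. (2021) and Liu et al. (2024) obtain linear rates with normalized or adaptive steps. These rates involve the infimum of the optimal-action probabilities along the trajectory, for which no polynomial bound is given. Entropy regularization gives linear convergence to the regularized optimum (Mei et al., 2020), but the explicit constants are exponential. Labbi et al. (2026) obtain polynomial last-iterate guarantees, with stochastic gradients, by replacing the softmax parameterization. Policy mirror descent converges linearly with growing steps (Xiao, 2022), also in combination with vanishing regularization (Y. Li et al., 2022). Its rates are better than ours, but it preconditions the gradient. We know of no published bound for (2.2) that is polynomial in the problem parameters and logarithmic in $1/\epsilon$.

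We borrow several ideas from this literature. Normalizing by the gradient norm is due to Mei et al. (2021). Bounding the improvement state by state, without a smoothness constant, follows Liu et al. (2024). The comparison with policy iteration is in the spirit of Bhandari and Russo (2021). Our lower bound uses the idea of G. Li et al. (2023) that delays can compound along a chain of three-action states. Their result concerns unregularized updates with a constant step, and we need a different construction to handle arbitrary bounded schedules and a default.

**Multitask learning.** Defaults are commonly learned by distillation, which averages the task policies (Teh et al., 2017; Galashov et al., 2019; Tirumala et al., 2020). Moskovitz et al. (2022) propose the TV barycenter of the optimal policies. The square-root rule that we obtain is classical in random search (Press, 2009; Snider, 2010). What is new here is its connection to iteration complexity.

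## 4 A SHARP THEORY FOR DEFAULT POLICIES

Let $\alpha(s)=d_{\mathrm{TV}}(\pi^\star(\cdot|s),\pi_0(\cdot|s))$. We measure a default by its *coverage*
$$p=\min_s\pi_0(a^\star(s)|s)=1-\max_s\alpha(s).$$
The upper bounds of this section are proved in Appendix B and the lower bounds in Appendix C.

### 4.1 Constant Schedules

Our reference point is Lemma 4.5 of Moskovitz et al. (2022). For $p>1/(2|\mathcal A|)$, and with constants $\eta,\lambda$ tuned to $\epsilon$, it states that $\min_{t\le T}\{V^\star(\rho)-V^{(t)}(\rho)\}\le\epsilon$ once
$$T\ge\frac{80\,\bar\kappa^2S^2|\mathcal A|^2H^6D_\rho^2}{\epsilon^2},\qquad \bar\kappa=\frac1S\sum_s\frac{2|\mathcal A|(1-\alpha(s))}{2|\mathcal A|(1-\alpha(s))-1}>1.\tag{4.1}$$
The uniform default has $\bar\kappa=2$, which gives the bound of Agarwal et al. (2021).

### 4.2 Linear Convergence With A Normalized Schedule

Let $\delta_t=\max_{s,a}A^{(t)}(s,a)$. This number is available whenever the exact gradient is. It is positive, since a policy with full support and no positive advantage has all advantages zero, and then every policy is optimal by (2.1). Given a small $\zeta>0$, set
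$$\lambda_t=\frac{\sqrt S}{10}\big(\|g_t\|_2+\zeta\delta_t\big),\qquad\eta_t=\frac1{100\lambda_t}.\tag{4.2}$$
The update becomes a normalized value gradient plus a pull of constant strength toward the default:
$$\theta^{(t+1)}=\theta^{(t)}+\frac1{10\sqrt S}\,\frac{g_t}{\|g_t\|_2+\zeta\delta_t}+\frac{\pi_0-\pi^{(t)}}{100S}.$$

**Theorem 4.1 (Last-iterate linear convergence).** *Let $p>0$ and $0<\zeta\le\big(p\mu_{\min}/(60|\mathcal A|H)\big)^6$. For any initialization, start distribution $\rho$ and $\epsilon\in(0,1]$, define*
$$B=8\log_2|\mathcal A|\,\log\frac1\zeta,\qquad \psi_0=\max_s\log\frac1{\pi^{(0)}(a^\star(s)|s)},$$
$$T(D)=\frac{1002\,S}{p}\left(5BHD\log\frac{4H\|\rho/\mu\|_\infty}{\epsilon}+\psi_0\right).$$
*Under the schedule (4.2),*
$$V^\star(\rho)-V^{(t)}(\rho)\le\epsilon\qquad\text{for every }t\ge T(D_\mu).$$

The schedule uses neither $\epsilon$ nor the mismatch coefficient. It needs only a lower bound on $p$, such as the smallest positive entry of $\pi_0$, and a loose bound costs only a logarithm. Uniform initialization has $\psi_0=\log|\mathcal A|$. Initialization at a default with full support has $\psi_0=\log(1/p)$.

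Whenever (4.1) applies we have $1/p<2|\mathcal A|$. For $\rho=\mu$, the two results therefore compare as follows, apart from logarithms of the problem parameters.

| | Bound (4.1) | Theorem 4.1 |
|---|---|---|
| Accuracy | $\epsilon^{-2}$ | $\log(1/\epsilon)$ |
| Horizon | $H^6$ | $H$ |
| States and mismatch | $S^2D_\mu^2$ | $SD_\mu$ |
| Default | $\bar\kappa^2\lvert\mathcal A\rvert^2$ | $1/p$ |
| Admissible defaults | $p>1/(2\lvert\mathcal A\rvert)$ | $p>0$ |
| Guarantee | best iterate | every later iterate |

If $\rho\ne\mu$, then $D_\rho$ may be much smaller than $D_\mu$. The same run also satisfies a bound in terms of $D_\rho$, of order $SH^2D_\rho/(p\epsilon)$ up to logarithms.

**Corollary 4.1.** *In the setting of Theorem 4.1, $\min_{t\le T}\{V^\star(\rho)-V^{(t)}(\rho)\}\le\epsilon$ for every integer $T\ge T(HD_\rho/\epsilon)$.*

The proof does not pass through stationary points. While $a^\star(s)$ has a noticeable advantage, the default raises its logit by about $p/(100S)$ per update. We show that the log-partition function grows only polylogarithmically in the meantime, so such an advantage cannot last much longer than $S/p$ updates. This holds at all states simultaneously. A window of $\tilde O(S/p)$ updates therefore does the work of one step of policy iteration. Because $\lambda_t$ is tied to the gradient norm, the value lost to the regularizer is offset by the value gained in the same window.

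### 4.3 Lower Bounds

One might hope to compensate for a poor default by changing $\eta_t$ and $\lambda_t$ more aggressively. No bounded schedule can do so.

**Theorem 4.2 (The factor $1/p$ is necessary).** *For every sufficiently large integer $T$, there are an MDP with three actions, $S,H=\Theta(\log T)$ and uniform $\mu$, and an initialization with $\|\theta^{(0)}\|_\infty=O(\log^2T)$, with the following property. For each $p\in[0,1/T]$ there is a default of coverage $p$ under which every bounded schedule satisfies*
$$V^\star(\rho)-V^{(t)}(\rho)>\tfrac12\qquad\text{for all }t\le T.$$

Take $p=1/T$. On this instance, Theorem 4.1 reaches accuracy $1/2$ in $O(p^{-1}\log^5(1/p))$ updates, so the two bounds match up to logarithmic factors. The dependence on $\epsilon$ cannot be improved either, and attaining it requires large step sizes.

**Lemma 4.1 (Dependence on accuracy).** *Let $\epsilon\le1/4$. There is a two-armed bandit, with uniform default and initialization, on which every bounded schedule needs at least $\frac12\log(1/\epsilon-1)$ updates to reach error $\epsilon$. There is another on which every bounded schedule with $\eta_t\le1$ needs at least $1/(2\epsilon)$ updates.*

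## 5 MULTITASK LEARNING

Let tasks $M_k\sim\mathcal P_{\mathcal M}$ share $\mathcal S,\mathcal A,\gamma$ and $\mu$, and let each have a designated deterministic optimal policy $\pi_k^\star$. Write $p_k$ for the coverage of $\pi_0$ on task $k$. Section 4 suggests choosing the default to minimize
$$\mathcal C(\pi_0)=\mathbb E_{M_k\sim\mathcal P_{\mathcal M}}[1/p_k].$$
Following Moskovitz et al. (2022), let $\xi(s,a)=\Pr(\pi_k^\star(s)=a)$. Define
$$\chi(s)=\Big(\sum_a\sqrt{\xi(s,a)}\Big)^2\in[1,|\mathcal A|].$$
This is an effective number of optimal actions at $s$. It equals one when the tasks agree there.

**Lemma 5.1 (Square-root default).**

1. *Every default satisfies $\mathcal C(\pi_0)\ge\max_s\chi(s)$.*
2. *The default $\pi_0(a|s)\propto\sqrt{\xi(s,a)}$ satisfies $\mathcal C(\pi_0)\le1+\sum_s(\chi(s)-1)$.*
3. *Given the optimal policies of $N$ independent tasks, let $n(s,a)$ count those that choose $a$ at $s$, and put $\hat\pi_0(a|s)\propto\sqrt{1+n(s,a)}$. Then*
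$$\mathbb E\,\mathcal C(\hat\pi_0)\le \mathcal C_N:=1+\sum_s\left(\chi(s)-1+|\mathcal A|\sqrt{\frac{\chi(s)}{N+1}}\right).$$

If the tasks disagree at $q\ge1$ states, the square-root default thus minimizes $\mathcal C$ to within a factor $q$. The proofs for this section and the next are in Appendix D.

**Corollary 5.1 (Multitask iteration complexity).** *Suppose that every task has $D_\mu\le D$. Run (4.2) on a new task with default $\hat\pi_0$, uniform initialization and $\zeta=\big(\mu_{\min}/(60|\mathcal A|^2H\sqrt{N+1})\big)^6$. For $\epsilon\le1/2$, the expected number of updates after which the error stays at most $\epsilon$ is $\tilde O(\mathcal C_NSHD\log(1/\epsilon))$. The hidden factors are logarithms of $|\mathcal A|$, $H$, $N+1$ and $1/\mu_{\min}$.*

## 6 UNDERSTANDING THE LITERATURE

At a single state, the expected inverse coverage is $\sum_a\xi(s,a)/\pi_0(a|s)$. Distillation from the optimal policies gives $\pi_0=\xi$. The sum then counts every action that is ever optimal, however rarely, and it can be far larger than $\chi(s)$.

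The TV barycenter is greedy with respect to $\xi$ (Moskovitz et al., 2022, Lemma 5.1). It has zero coverage on any task that requires a less common action, and the consequences can be severe.

**Corollary 6.1 (The TV barycenter can be exponentially slow).** *For arbitrarily large $S$, there are a family of two tasks and an initialization such that, with the TV barycenter as default, every bounded schedule needs $e^{\Omega(S)}$ updates in expectation to reach error $1/2$. With the square-root default or the uniform default, the schedule (4.2) needs $\mathrm{poly}(S)$ updates on both tasks.*

A small average TV distance therefore does not ensure that a default performs as well as the uniform one. The algorithm of Moskovitz et al. (2022) softens the barycenter with a temperature that tends to zero. Corollary 6.1 gives a reason to keep some softening even when the task distribution is known exactly.

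Theorem 4.2 also covers $\lambda_t=0$. Hence the trajectory-dependent constant in the linear rate of normalized policy gradient (Mei et al., 2021) cannot be replaced by a polynomial in $S$, $|\mathcal A|$, $H$, $1/\mu_{\min}$ and $\|\theta^{(0)}\|_\infty$.

## 7 DISCUSSION

Our results give the following answers to the opening questions.

***A1:*** *Regularized softmax policy gradient can converge linearly, at a polynomial rate, for every default with coverage $p>0$. Among bounded schedules, the worst-case cost of the default is $1/p$ up to logarithmic factors.*

***A2:*** *A shared default should keep the expected inverse coverage small. At each state, this means weighting an action by the square root of its probability of being optimal.*

Several questions remain open. We assume exact gradients and tabular policies, and we make no claim about sample complexity. The lower bounds treat $p$ and $\epsilon$ separately, and they do not show that the factor $SHD_\mu$ is necessary. Theorem 4.2 uses a nonuniform initialization and does not cover updates of unbounded size.

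## A Appendix Overview

Appendix B proves the upper bounds, Appendix C the lower bounds, and Appendix D the multitask results. Notation introduced in an appendix is local to it.

## B Single-task upper bounds

We work under the hypotheses of Theorem 4.1. Write
$$h=\frac1{100S},\qquad\tau_t=\frac{\lambda_t}S,\qquad u_t=\theta^{(t+1)}-\theta^{(t)}=\eta_tg_t+h(\pi_0-\pi^{(t)}).$$
Then $\eta_t\tau_t=h$ and $\|u_t\|_\infty\le0.11$. Let $E_t=V^\star-V^{(t)}\ge0$ and $G_t=\mu^\top E_t\le H$. Inequalities between vectors are componentwise. From (2.1) and $A^{(t)}(s,a)\le E_t(s)$,
$$G_t/H\le\delta_t\le\|E_t\|_\infty\le G_t/\mu_{\min}.\tag{B.1}$$

Define
$$L=\lceil500SB/p\rceil,\qquad b=2\log\frac1\zeta,\qquad\omega=\frac\zeta{\mu_{\min}},\qquad R=\frac{H^2}{\zeta\mu_{\min}}.$$
We have $L\le501SB/p$, and
$$hpL\ge5B,\qquad B\ge(\lceil\log_2|\mathcal A|\rceil+3)\,b,\qquad \frac{H\omega L}{\mu_{\min}}\le\frac1{40},\qquad b\ge2+\log(RL|\mathcal A|).\tag{B.2}$$
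The first two inequalities follow from the definitions and $|\mathcal A|\ge2$. For the other two, put $W=|\mathcal A|H/(p\mu_{\min})$, so that $\zeta^{-1/2}\ge216000W^3$. Since $S\le1/\mu_{\min}$ and $\log(1/\zeta)\le\zeta^{-1/2}$, we have $L\le4008W\zeta^{-1/2}$. Hence
$$H\omega L/\mu_{\min}\le4008W^3\zeta^{1/2}\le1/40,\qquad e^2RL|\mathcal A|\le30000W^3\zeta^{-3/2}\le\zeta^{-2}.$$

### B.1 A single update

We first bound the change in visitation without losing a factor of the horizon. The representation by determinants is standard; see, for example, Müller and Montúfar (2022).

**Lemma B.1 (Stability of visitation).** *For any $\theta$ and $u$, let $o=\sum_s(\max_au_{s,a}-\min_au_{s,a})$. Then $e^{-o}\le w^{\pi_{\theta+u}}(s)/w^{\pi_\theta}(s)\le e^{o}$ for every $s$.*

*Proof.* Let $\sigma$ range over deterministic policies, and put $c_\sigma=\det(I-\gamma P_\sigma)$. This is positive because $I-xP_\sigma$ is invertible for all $x\in[0,\gamma]$.

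By Cramer's rule, $\det(I-\gamma P_\pi)\,w^\pi(s)$ is the average over $s_0\sim\mu$ of the determinant of $I-\gamma P_\pi$ with column $s_0$ replaced by the indicator of $s$. In each of these matrices, and in $I-\gamma P_\pi$ itself, row $s'$ is the $\pi(\cdot|s')$-average of the rows obtained from single actions. Multilinearity in the rows gives
$$w^{\pi_\theta}(s)=\frac{\sum_\sigma c_\sigma w^\sigma(s)\exp\sum_{s'}\theta_{s',\sigma(s')}}{\sum_\sigma c_\sigma\exp\sum_{s'}\theta_{s',\sigma(s')}}.$$
All terms are positive. Adding $u$ multiplies each of them by a factor between $\exp\sum_{s'}\min_au_{s',a}$ and $\exp\sum_{s'}\max_au_{s',a}$. ∎

**Lemma B.2 (Gain and loss).** *For every $t$ there is a vector $\ell_t\ge0$ such that*
$$E_{t+1}\le E_t+\ell_t,\qquad\mu^\top\ell_t\le\frac{\tau_t}{60},\qquad G_{t+1}\le(1+\omega)G_t-\frac{\tau_t}4.$$

*Proof.* Let $y(s)=\sum_a\pi^{(t+1)}(a|s)A^{(t)}(s,a)$. Fix $s$ and suppress $s$ and $t$. Since $\sum_ag_a=0$,
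$$w\,y=\frac{\sum_ag_a(e^{u_a}-1)}{\sum_a\pi_ae^{u_a}}=\sum_ac_ag_au_a\qquad\text{for some }c_a\in[e^{-0.22},e^{0.22}].$$
With $q=\pi_0(\cdot|s)-\pi(\cdot|s)$, we have $\|q\|_2^2\le2$ and
$$g_au_a=\eta g_a(g_a+\tau q_a)\ge\tfrac\eta2(g_a^2-\tau^2q_a^2).$$
Therefore
$$w^{(t)}(s)\,y(s)\ge\tfrac12e^{-0.22}\eta_t\|g_t(s,\cdot)\|_2^2-e^{0.22}h\tau_t.\tag{B.3}$$

Let $\ell_t$ be $(I-\gamma P_{\pi^{(t+1)}})^{-1}$ applied to the vector $s\mapsto e^{0.22}h\tau_t/w^{(t)}(s)$. The first claim follows from (2.1) and (B.3).

For $u_t$, the quantity $o$ in Lemma B.1 is at most $\sqrt{2S}\,\eta_t\|g_t\|_2+2hS\le0.17$. Hence
$$\mu^\top\ell_t=e^{0.22}h\tau_t\sum_s\frac{w^{(t+1)}(s)}{w^{(t)}(s)}\le\frac{e^{0.39}\tau_t}{100}\le\frac{\tau_t}{60}.$$
In the same way,
$$G_t-G_{t+1}=\sum_sw^{(t+1)}(s)y(s)\ge\tfrac13\eta_t\|g_t\|_2^2-\frac{\tau_t}{60}.$$
The inequality $x^2/(x+v)\ge(x+v)-2v$, with $x=\|g_t\|_2$ and $v=\zeta\delta_t$, gives $\eta_t\|g_t\|_2^2\ge\tau_t-\zeta\delta_t$. Finally, $\zeta\delta_t\le\omega G_t$ by (B.1). ∎

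### B.2 Growth of the partition function

The sum of the logits is conserved, so large logits can gain only what others lose. Small logits lose very little. The next lemma quantifies this.

**Lemma B.3 (Slow growth).** *Consider a sequence $\phi^{(0)},\phi^{(1)},\dots$ in $\mathbb R^{\mathcal A}$ with at most $L$ steps. Suppose that each increment $v=\phi^{(t+1)}-\phi^{(t)}$ satisfies*
$$\sum_av_a=0,\qquad\|v\|_\infty\le1,\qquad v_a\ge-R\,\mathrm{softmax}(\phi^{(t)})_a.$$
*Then, with $j=\lceil\log_2|\mathcal A|\rceil$,*
$$\log\sum_ae^{\phi^{(t)}_a}\le\log\sum_ae^{\phi^{(0)}_a}+(j+2)b.$$

*Proof.* Translate so that $\max_a\phi_a^{(0)}=0$. For $y\ge0$, put $F_t(y)=\sum_a(\phi^{(t)}_a-y)_+$ and $\bar F(y)=\max_tF_t(y)$.

Suppose that $\max_a\phi_a^{(t)}>y+b-1$. By conservation of the sum, $F_t(y)$ has the same increment as $\sum_a(y-\phi_a^{(t)})_+$. A term of the latter can increase only if $\phi^{(t)}_a<y+1$. It then increases by at most $Re^{2-b}\le1/(L|\mathcal A|)$, by (B.2). Thus $F_{t+1}(y)\le F_t(y)+1/L$.

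Given $t$, let $t'\le t$ be the last time with $\max_a\phi_a^{(t')}\le y+b$. Every step from $t'$ to $t$ starts with a maximum above $y+b-1$, so $F_t(y)\le F_{t'}(y)+1$. At time $t'$, each coordinate satisfies
$$(\phi_a-y)_+\le b\qquad\text{and}\qquad(\phi_a-y)_+\le\tfrac12(\phi_a-y+b)_+.$$
It follows that $\bar F(0)\le|\mathcal A|b+1$, and that $\bar F(y)\le\frac12\bar F(y-b)+1$ for $y\ge b$. By induction, $\bar F(jb)\le2^{-j}|\mathcal A|b+2\le b+2$.

Every coordinate is therefore at most $(j+1)b+2$ at all times. The claim follows from $2+\log|\mathcal A|\le b$. ∎

### B.3 Windows of updates

Divide time into consecutive windows, the first starting at time $0$. A window that starts at $t_0$ ends at the first $t_1>t_0$ with $G_{t_1}\le G_{t_0}/2$ or $t_1=t_0+L$. Write $G=G_{t_0}$. Lemma B.2 and $\omega L\le1/40$ give
$$G_t\le2G\quad(t_0\le t\le t_1),\qquad G_t>G/2\quad(t_0\le t<t_1).\tag{B.4}$$
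Define
$$Z_t(s)=\sum_ae^{\theta^{(t)}_{s,a}},\qquad\psi_t(s)=\log Z_t(s)-\theta^{(t)}_{s,a^\star(s)},\qquad\psi_t=\max_s\psi_t(s).$$
A window is a *halving* window if $G_{t_1}\le G/2$. Any other window has length $L$. It is a *recovery* window if $\psi_{t_0}>3B$, and an *improvement* window otherwise.

**Lemma B.4 (Recovery of optimal actions).** *In every window, $\log Z_{t'}(s)\le\log Z_t(s)+B$ for $t_0\le t\le t'\le t_1$, and*
$$\psi_{t_1}\le\max\big\{2B,\ \psi_{t_0}+B-hp(t_1-t_0)/2\big\}.$$

*Proof.* Fix $s$. Let $\bar E=2G/\mu_{\min}$ and $\Delta_a=V^\star(s)-Q^\star(s,a)\ge0$. Throughout the window $\|E_t\|_\infty\le\bar E$, so
$$A^{(t)}(s,a)\ge-(\Delta_a+\bar E),\qquad\sum_a\pi^{(t)}(a|s)\Delta_a\le E_t(s)\le\bar E.$$
For $t_0\le t<t_1$, (B.1) and (B.4) give $\delta_t\ge G/(2H)$. Hence $\eta_tw^{(t)}(s)\bar E\le H\bar E/(10\zeta\delta_t)\le0.4R$. Since $h\le0.1R$,
$$u_t(s,a)\ge h\pi_0(a|s)-\frac R2\,\pi^{(t)}(a|s)\Big(1+\frac{\Delta_a}{\bar E}\Big).\tag{B.5}$$

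Put $\phi_a^{(t)}=\theta^{(t)}_{s,a}+\log(1+\Delta_a/\bar E)$. Then $Z_t(s)\le\sum_ae^{\phi_a^{(t)}}\le2Z_t(s)$, and (B.5) implies $u_t(s,a)\ge-R\,\mathrm{softmax}(\phi^{(t)})_a$. Lemma B.3, applied from time $t$, bounds the growth of $\log Z(s)$ by $(j+2)b+\log2\le B$.

For the second claim, note that $\Delta_{a^\star(s)}=0$. Whenever $\psi_t(s)\ge b$, (B.5) and (B.2) give
$$u_t(s,a^\star(s))\ge hp-\frac1{2L}\ge\frac{hp}2.$$
If $\psi_t(s)\ge b$ throughout the window, then $\psi_{t_1}(s)\le\psi_{t_0}(s)+B-hp(t_1-t_0)/2$. Otherwise, take the last time in the window with $\psi_t(s)<b$. From then on, the logit of $a^\star(s)$ falls by at most $1$ and $\log Z(s)$ rises by at most $B$. Thus $\psi_{t_1}(s)\le b+1+B\le2B$. ∎

For a window, let $\bar\tau=\sum_{t_0\le t<t_1}\tau_t$ and $\Lambda=\sum_{t_0\le t<t_1}\ell_t$. By Lemma B.2 and (B.4),
$$\mu^\top\Lambda\le\bar\tau/60,\qquad G_{t_1}\le G-\bar\tau/4+2\omega LG.\tag{B.6}$$

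**Lemma B.5 (Approximate policy iteration).** *In an improvement window, every state $s$ satisfies*
$$E_{t_1}(s)\le\big(\gamma P_{\pi^\star}(E_{t_0}+\Lambda)\big)(s)+\Lambda(s)+\frac{h\bar\tau}{\mu(s)}.$$

*Proof.* Write $a^\star=a^\star(s)$. We first show that $A^{(t)}(s,a^\star)\le h\bar\tau/\mu(s)$ for some $t\in[t_0,t_1)$. Suppose not. Then at every step of the window,
$$u_t(s,a^\star)\ge hp+h\,\pi^{(t)}(a^\star|s)\Big(\frac{h\bar\tau}{\tau_t}-1\Big).$$
The right side is at least $hp$ if $\tau_t\le h\bar\tau$, and it is always at least $hp-h$. At most $1/h$ steps have $\tau_t>h\bar\tau$. So the logit of $a^\star$ rises by at least $hpL-1>4B$ over the window. This is impossible, because Lemma B.4 gives
$$\theta^{(t_1)}_{s,a^\star}-\theta^{(t_0)}_{s,a^\star}\le\log Z_{t_1}(s)-\log Z_{t_0}(s)+\psi_{t_0}(s)\le4B.$$

At the time $t$ just found, the Bellman equations give
$$E_t(s)=A^{(t)}(s,a^\star)+(\gamma P_{\pi^\star}E_t)(s).$$
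Combine this with $E_t\le E_{t_0}+\Lambda$ and $E_{t_1}\le E_t+\Lambda$, both from Lemma B.2. ∎

### B.4 Proofs of Theorem 4.1 and Corollary 4.1

**Lemma B.6 (Contraction).** *Let $\nu\ge0$ be a vector and $z^\top=\nu^\top(I-\gamma P_{\pi^\star})^{-1}$. Suppose that $z\le\Gamma\mu$ for some $\Gamma\in[1,H/\mu_{\min}]$, and that $\nu^\top E_{t'}\ge G_{t'}$ for all $t'\le t$. Then*
$$G_t\le4G_0\exp\left(-\frac{t/L-2\psi_0/B}{10\Gamma}\right).$$

*Proof.* Use the potential $\Phi_t=z^\top E_t+2\Gamma G_t$, which lies in $[2\Gamma G_t,3\Gamma G_t]$. Consider a window completed by time $t$. By (B.6) and (B.2),
$$2\Gamma(G_{t_1}-G)\le-\Gamma\bar\tau/2+G/10.\tag{B.7}$$

*Improvement windows.* Multiply the inequality of Lemma B.5 by $z(s)$ and sum over $s$. Using $\gamma z^\top P_{\pi^\star}=z^\top-\nu^\top\le z^\top$, we get
$$z^\top E_{t_1}\le z^\top E_{t_0}-G+\Gamma\bar\tau\Big(\frac2{60}+\frac1{100}\Big).$$
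With (B.7), this gives $\Phi_{t_1}\le\Phi_{t_0}-0.9G\le e^{-0.3/\Gamma}\Phi_{t_0}$.

*Recovery windows.* From $E_{t_1}\le E_{t_0}+\Lambda$, (B.6) and (B.7), we get $\Phi_{t_1}\le\Phi_{t_0}+0.1G\le e^{0.05/\Gamma}\Phi_{t_0}$.

*Halving windows.* Here $\Phi_{t_1}\le\frac32\Gamma G\le\frac34\Phi_{t_0}\le e^{-0.25/\Gamma}\Phi_{t_0}$.

Let $k_{\rm i},k_{\rm r},k_{\rm h}$ count the completed windows of the three types. Their total $k$ is at least $t/L-1$. By Lemma B.4 and $hpL\ge5B$, the quantity $(\psi-2B)_+$ rises by at most $B$ in a halving window, does not rise in an improvement window, and falls by at least $B$ in a recovery window. Hence $k_{\rm r}\le k_{\rm h}+\psi_0/B$, and
$$-0.3k_{\rm i}+0.05k_{\rm r}-0.25k_{\rm h}\le-0.1k+0.15(k_{\rm r}-k_{\rm h})\le-0.1k+0.15\psi_0/B.$$
Let $t_0$ be the start of the window following these $k$. By (B.4),
$$G_t\le2G_{t_0}\le\frac{\Phi_{t_0}}\Gamma\le3G_0\exp\frac{-0.1k+0.15\psi_0/B}\Gamma.$$
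The claim follows from $3e^{0.1}\le4$. ∎

*Proof of Theorem 4.1.* Apply Lemma B.6 with $\nu=\mu$ and $\Gamma=HD_\mu$. Its hypotheses hold for every $t$. Since $\rho^\top E_t\le\|\rho/\mu\|_\infty G_t$ and $G_0\le H$, the error is at most $\epsilon$ whenever
$$t\ge10\Gamma L\log\frac{4H\|\rho/\mu\|_\infty}\epsilon+\frac{2L\psi_0}B.$$
Because $L\le501SB/p$, the right side is at most $T(\Gamma/H)$. ∎

*Proof of Corollary 4.1.* If $HD_\rho/\epsilon\ge D_\mu$, use Theorem 4.1. Otherwise take $\nu=(H/\epsilon)\rho$ and $\Gamma=H^2D_\rho/\epsilon$. Then $z\le\Gamma\mu$ and $1\le\Gamma\le HD_\mu\le H/\mu_{\min}$.

Suppose that $\rho^\top E_t>\epsilon$ for all $t\le T$. Then $\nu^\top E_t>H\ge G_t$ at all these times, so Lemma B.6 applies. The preceding calculation gives $\rho^\top E_T\le\epsilon$, a contradiction. ∎

## C Single-task lower bounds

### C.1 The construction for Theorem 4.2

Set
$$n=\lceil6\log T\rceil+1,\qquad\beta=\frac1{8n},\qquad\gamma=1-\beta,\qquad C=10\log T,\qquad K=(n+1)C.$$
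The states are $\bot,0,1,\dots,n$ and the actions are $\mathsf a,\mathsf b,\mathsf c$. Let $\mu$ be uniform, and let $\rho$ be concentrated on state $n$. Both $S=n+2$ and $1/\beta$ are $O(\log T)$. We use without further comment inequalities that hold for large $T$ because of this.

State $\bot$ is absorbing with reward $0$. At state $0$, every action pays $1$ and leads to $\bot$. Write $\mathbf 1_s$ for the point mass at $s$, and set the auxiliary values $r_0=0$ and $P_0=\mathbf 1_\bot$. At a state $i\ge1$, the actions are as follows.

| Action | Reward | Next-state distribution |
|---|---|---|
| $\mathsf a$ | $0$ | $\mathbf 1_{i-1}$ |
| $\mathsf b$ | $r_i:=\beta+\gamma^2r_{i-1}$ | $P_i:=\beta\mathbf 1_{i-1}+\gamma^2P_{i-1}+\beta\gamma\mathbf 1_\bot$ |
| $\mathsf c$ | $\beta+\gamma r_{i-1}$ | $\gamma P_{i-1}+\beta\mathbf 1_\bot$ |

All rewards lie in $[0,1]$. At every state, in the order $(\mathsf a,\mathsf b,\mathsf c)$, take
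$$\pi_0=(p,\,1-p,\,0),\qquad\theta^{(0)}=(-2K,\,3K,\,-K).$$

For any policy, let $Y_i=r_i+\gamma P_i^\top V$ and $X_i=V(i)-Y_i$. Then $Y_0=0$ and $X_0=1$. For $i\ge1$,
$$Q(i,\mathsf a)=\gamma V(i-1),\quad Q(i,\mathsf b)=Y_i=\beta+\gamma\beta V(i-1)+\gamma^2Y_{i-1},\quad Q(i,\mathsf c)=\beta+\gamma Y_{i-1}.$$
By induction, all action values lie in $[0,1]$. The advantages are
$$A(i,\mathsf a)=\gamma^2X_{i-1}-\beta-X_i,\qquad A(i,\mathsf b)=-X_i,\qquad A(i,\mathsf c)=-X_i-\gamma\beta X_{i-1}.\tag{C.1}$$
Write $\pi_i=\pi(\cdot|i)$ for $i\ge1$. The advantages average to zero, so
$$X_i=\pi_i(\mathsf a)(\gamma^2X_{i-1}-\beta)-\pi_i(\mathsf c)\gamma\beta X_{i-1}.$$
From this identity, (C.1) and $|A(i,x)|\le1-\pi_i(x)$, we obtain
$$X_i\le|X_{i-1}|,\qquad|X_i|\le1-\pi_i(\mathsf b),\qquad X_i\ge X_{i-1}-3\beta-(1-\pi_i(\mathsf a)).\tag{C.2}$$

The policy that always plays $\mathsf a$ has $X_i\ge1-3\beta n=5/8$. It has no positive advantage, so it is optimal. The default therefore has coverage $p$, and every policy satisfies
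$$V^\star(n)-V(n)\ge\pi_n(\mathsf b)\big(V^\star(n)-Q^\star(n,\mathsf b)\big)\ge\tfrac58\pi_n(\mathsf b).\tag{C.3}$$

Now fix a bounded schedule. We suppress $t$ where possible. Write $h=\eta\lambda/S\le1$ and $f_{i,x}=\eta w(i)\pi_i(x)A(i,x)$, so that $|f_{i,x}|\le1$. Each logit moves by at most $2$ per update. The logits at a state sum to zero, so $\pi_i(x)\le e^{\theta_{i,x}}$. No state other than $\bot$ is visited twice, so $1/S\le w(i)\le1$. Consequently,
$$\eta\,\pi_i(x)\,|A(i,x)|\le S.\tag{C.4}$$

### C.2 Action $\mathsf c$ stays unlikely

**Lemma C.1.** *For all $i\ge1$ and $t\le T$, we have $\theta^{(t)}_{i,\mathsf c}\le1-K$.*

*Proof.* Let $m_i=\theta_{i,\mathsf a}-\theta_{i,\mathsf b}$ and $\bar m_i=\max\{m_i,iC\}$. Call state $i$ *settled* if $m_i>iC$. We prove the following statements together, by induction on $t$:

1. $\theta_{i,\mathsf c}\le-K+t/T$ for $i\ge1$.
2. $\theta_{i,\mathsf c}\le\theta_{i,\mathsf b}+4$ for $i\ge1$.
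3. $m_i-\bar m_{i-1}\le C/2+8+t/T$ for $i\ge2$.

They hold at $t=0$. Assume them at a time $t<T$. Statement 2 gives $1-\pi_i(\mathsf a)\le56e^{-m_i}$ and $\pi_i(\mathsf b)\ge\frac12e^{-\bar m_i}$. By (C.4),
$$\eta|X_i|\le2Se^{\bar m_i}.\tag{C.5}$$
The bound in statement 3 is at most $C$. So if $i$ is settled, then so are $1,\dots,i-1$. Each of these states $j$ has $1-\pi_j(\mathsf a)\le56e^{-C}\le\beta$, and (C.2) gives
$$i\text{ settled}\ \Longrightarrow\ X_{i-1},X_i\ge1-4\beta n=\tfrac12.\tag{C.6}$$

*Statement 1.* By (C.6) for settled states and (C.5) for the others, $\eta X_i\ge-2Se^{nC}$ for every $i\ge1$. This also holds for $i=0$. Hence (C.1) gives
$$f_{i,\mathsf c}\le4Se^{nC}e^{1-K}\le1/T.$$
The regularizer never raises the logit of $\mathsf c$, so statement 1 persists.

*Statement 2.* If $\theta_{i,\mathsf c}\le\theta_{i,\mathsf b}$, the statement holds after the update because each logit moves by at most $2$. Otherwise $\theta_{i,\mathsf b}<\theta_{i,\mathsf c}\le1-K$ and $\theta_{i,\mathsf a}>0$, so $i$ is settled. By (C.6), $A(i,\mathsf c)\le A(i,\mathsf b)<0$. Since $\pi_i(\mathsf c)>\pi_i(\mathsf b)$, we get $f_{i,\mathsf c}\le f_{i,\mathsf b}$. Moreover $\pi_i(\mathsf b)\le1-p$, so the regularizer neither lowers the logit of $\mathsf b$ nor raises that of $\mathsf c$. The difference $\theta_{i,\mathsf c}-\theta_{i,\mathsf b}$ therefore does not increase.

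*Statement 3.* Use $\sum_xf_{i,x}=0$ to write the increment of $m_i$ as $-2h(1-p)+U_i$, where
$$U_i=\eta w(i)\big[2\pi_i(\mathsf b)X_i+\pi_i(\mathsf c)(X_i+\gamma\beta X_{i-1})\big]+h\big[2\pi_i(\mathsf b)+\pi_i(\mathsf c)\big].$$
If $i-1$ is settled, then $U_{i-1}\ge0$ by (C.6). If it is not, then $\bar m_{i-1}$ cannot decrease. In both cases $\bar m_{i-1}$ falls by at most $2h(1-p)$, so $m_i-\bar m_{i-1}$ rises by at most $U_i$.

If $m_i-\bar m_{i-1}>C/2$, then (C.2) and (C.5) give
$$U_i\le2(1-\pi_i(\mathsf a))(\eta|X_{i-1}|+1)\le336\,S\,e^{\bar m_{i-1}-m_i}\le336\,S\,T^{-5}\le1/T.$$
If instead $m_i-\bar m_{i-1}\le C/2$, this difference is at most $C/2+8$ after the update. Statement 3 persists in both cases. ∎

### C.3 Proof of Theorem 4.2

We show that raising the logit of $\mathsf a$ at state $i$ requires a very large step size. A bounded schedule can use that step size only when the same logit at state $i+1$ is lower still.

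Let $t_i$ be the first $t<T$ with $f_{i,\mathsf a}>1/T$, and put $t_i=T$ if there is none. The regularizer raises the logit of $\mathsf a$ by at most $p\le1/T$ per update. Therefore
$$\theta^{(t')}_{i,\mathsf a}\le\theta^{(t)}_{i,\mathsf a}+2\qquad(t\le t'\le t_i).\tag{C.7}$$
With Lemma C.1, this gives $1-\pi_i(\mathsf b)\le2e^{1-K}$ for $t\le t_i$. By (C.2) and (C.4),
$$\pi_i(\mathsf b)\ge0.9,\qquad|X_i|\le\beta^2/4,\qquad\eta|X_i|\le2S\qquad(t\le t_i).\tag{C.8}$$
If $t_n=T$, then (C.3) shows that the error is at least $0.9\cdot5/8>1/2$ for all $t\le T$, as required. Suppose for contradiction that $t_n<T$.

*Order of the times.* For $t\le\min\{t_i,t_{i+1}\}$, (C.1) and (C.8) give
$$A(i+1,\mathsf a)\le-\beta/2.\tag{C.9}$$
Thus $t_{i+1}<T$ implies $t_i<t_{i+1}$, and so $t_1<\dots<t_n<T$. Before time $t_i$, the logit $\theta_{i+1,\mathsf c}$ changes by at most $(4S+1)e^{1-K}\le1/T$ per update, by (C.8) and Lemma C.1. Hence
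$$\theta^{(t_i)}_{i+1,\mathsf c}\ge-K-1.\tag{C.10}$$
Define $k_i=-\theta^{(t_i)}_{i,\mathsf a}$. By (C.7), $k_i\ge2K-2$.

*The step size at time $t_i$.* At this time $\eta\pi_i(\mathsf a)>1/T$ and $A(i,\mathsf a)>0$. By (C.1) and (C.8), $\gamma^2X_{i-1}\ge\beta/2$, and hence $A(i,\mathsf c)\le-\beta^2/4$. Now (C.4) gives $\eta\pi_i(\mathsf c)\le4S/\beta^2\le T$. Comparing the two probabilities, we find $\theta_{i,\mathsf c}-\theta_{i,\mathsf a}\le2\log T$. Since the logits sum to zero,
$$\log\pi_i(\mathsf a)\le\theta_{i,\mathsf a}-\theta_{i,\mathsf b}=2\theta_{i,\mathsf a}+\theta_{i,\mathsf c}\le-3k_i+2\log T.$$
It follows that
$$\log\eta_{t_i}\ge3k_i-3\log T.\tag{C.11}$$

*The next state at time $t_i$.* Let $i<n$. By (C.4) and (C.9), $\eta\pi_{i+1}(\mathsf a)\le2S/\beta$. By (C.8) and (C.10),
$$\pi_{i+1}(\mathsf a)=\pi_{i+1}(\mathsf b)\,e^{2\theta_{i+1,\mathsf a}+\theta_{i+1,\mathsf c}}\ge\tfrac12e^{2\theta_{i+1,\mathsf a}-K-1}.$$
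Together with (C.11), these give $2\theta^{(t_i)}_{i+1,\mathsf a}\le-3k_i+K+4\log T$. Applying (C.7) at state $i+1$,
$$k_{i+1}\ge\tfrac32k_i-\tfrac K2-2\log T-2\ge\tfrac65k_i.$$
The last inequality uses $k_i\ge2K-2$ and $K\ge30\log T$.

Since $6\log(6/5)>1$, we conclude that
$$k_n\ge(6/5)^{n-1}(2K-2)\ge T(2K-2)>2K+2T.$$
But a logit that starts at $-2K$ and moves by at most $2$ per update satisfies $k_n\le2K+2T$. This contradiction proves the theorem. ∎

### C.4 Proof of Lemma 4.1

Take one state, $\gamma=0$ and rewards $(r,0)$. If $x_t$ is the first logit minus the second, the error is $r/(1+e^{x_t})$. With $h_t=\eta_t\lambda_t\le1$,
$$x_{t+1}=x_t-h_t\tanh(x_t/2)+2\eta_t\|g_t\|_\infty,\qquad\|g_t\|_\infty\le r/4.$$
Hence $|x_{t+1}|\le|x_t|+\min\{2,\eta_tr/2\}$, with $x_0=0$.

For $r=1$, error at most $\epsilon$ requires $x_t\ge\log(1/\epsilon-1)$, while $x_t\le2t$. For $r=4\epsilon$ and $\eta_t\le1$, it requires $x_t\ge\log3>1$, while $x_t\le2\epsilon t$. ∎

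## D Multitask learning

*Proof of Lemma 5.1.* Put $y_s=1/\pi_0(\pi_k^\star(s)|s)\ge1$. For every state $s$,
$$y_s\le\frac1{p_k}\le1+\sum_{s'}(y_{s'}-1),\qquad\mathbb E\,y_s=\sum_{a:\,\xi(s,a)>0}\frac{\xi(s,a)}{\pi_0(a|s)}.\tag{D.1}$$
By Cauchy–Schwarz, $\mathbb E\,y_s\ge\chi(s)$, with equality when $\pi_0(\cdot|s)\propto\sqrt{\xi(s,\cdot)}$. This proves parts 1 and 2.

For part 3, fix $s$ and suppress it. The count $n_a$ is binomial, so for $\xi_a>0$,
$$\mathbb E\frac1{1+n_a}=\frac{1-(1-\xi_a)^{N+1}}{(N+1)\xi_a}\le\frac1{(N+1)\xi_a}.$$
Let $a$ range over the support of $\xi$ and $a'$ over $\mathcal A$. By Cauchy–Schwarz,
$$\mathbb E\sum_a\frac{\xi_a}{\hat\pi_0(a)}=\sum_{a,a'}\xi_a\,\mathbb E\sqrt{\frac{1+n_{a'}}{1+n_a}}\le\sum_{a,a'}\sqrt{\xi_a}\sqrt{\frac{1+N\xi_{a'}}{N+1}}\le\chi+|\mathcal A|\sqrt{\frac\chi{N+1}}.$$
Substitute this into (D.1). ∎

*Proof of Corollary 5.1.* Every entry of $\hat\pi_0$ is at least $1/(|\mathcal A|\sqrt{N+1})$, so the stated $\zeta$ is admissible for every sample and every task. Also $\psi_0=\log|\mathcal A|$ and $\|\rho/\mu\|_\infty\le1/\mu_{\min}$. The bound of Theorem 4.1 is therefore at most $1/p_k$ times a deterministic quantity of order $\tilde O(SHD\log(1/\epsilon))$. Take expectations and apply Lemma 5.1. ∎

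*Proof of Corollary 6.1.* With probability $1/3$, draw the task of Appendix C.1. With probability $2/3$, draw the task with the same transitions in which $\mathsf b$ always pays $1$ and the other actions pay $0$. Use the initialization of Appendix C.1.

The expected TV distance from a distribution $q$ to the optimal action is $1-q(\mathsf a)/3-2q(\mathsf b)/3$. The TV barycenter therefore always plays $\mathsf b$, and this is the default of Appendix C.1 with $p=0$. By Theorem 4.2, the expected number of updates is at least $T/3=e^{\Omega(S)}$.

The square-root and uniform defaults have coverage at least $1/3$ on both tasks. Moreover $H=O(S)$, $D_\mu\le S$ and $\psi_0=O(S^2)$. Theorem 4.1, with $\zeta=(540HS)^{-6}$, gives a bound polynomial in $S$. ∎
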